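# Unbiased Rank Estimation of Correlation in Normal and Scale-Contaminated Normal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which functions of the correlation $\rho$ can be estimated without bias from the ranks of $n$ bivariate observations. In the normal model, no rank statistic is unbiased for $\rho$, at any sample size or on any interval. The main result concerns normal scale mixtures with arbitrarily many components. A function of $\rho$ has a rank estimator that is unbiased for all these mixtures if and only if it is a polynomial of degree at most $n/2$ in Kendall's tau. Such an estimator remains unbiased for that polynomial under every exchangeable, radially symmetric distribution with continuous margins. As a consequence, its efficiency in normal samples cannot exceed the asymptotic efficiency of Kendall's tau. For $\rho$ itself, the smallest worst-case bias of a rank statistic over these mixtures is $\exp\{-\Theta(n\log n)\}$.

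**Keywords:** Bivariate normal, contaminated normal model, Kendall's tau (KT), orthant probability, Spearman's rho (SR), unbiased estimation.

## I. Introduction

In bivariate normal samples, a function of Pearson's product moment correlation coefficient (PPMCC) is exactly unbiased for the population correlation $\rho$ [1]. When only ranks are available or trusted, one usually inverts the mean of SR or KT instead. Xu, Hou, Hung and Zou [2] compared the resulting estimators. They found biases of order $n^{-1}$, and recommended a combination of SR and KT when bias matters most. They also computed how contamination moves the two means. If the outliers differ from the bulk only by a common scale factor, the mean of KT does not move, whereas that of SR does. The same contrast holds for elliptical distributions in general [3], [4].

SR and KT are only two of the many functions of the ranks. Could another one be exactly unbiased for $\rho$? Could another one share the insensitivity of KT to scale contamination and be more efficient?

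To our knowledge these questions have not been considered, and the closest results do not settle them. Normal scores are asymptotically efficient in the normal model [5], but this concerns neither exact means nor contamination. The optimality of $U$-statistics [6] requires unbiasedness over a full nonparametric family. The variance comparisons in [2] and [7] concern particular families of coefficients. The algebraic relations among the probabilities of rank patterns are known over all copulas [8], but many more might hold on a family as small as the normal scale mixtures.

We prove four results.

1. No rank statistic is unbiased for $\rho$ in the normal model.
2. The rank statistics whose means are unaffected by scale contamination, with any number of components, estimate exactly the polynomials in KT of degree at most $n/2$. Two components already force a polynomial of degree less than $n$.
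3. Among the statistics unaffected by any number of components, the asymptotic relative efficiency (ARE) of KT bounds the efficiency at every sample size.
4. The bias in estimating $\rho$ over all these mixtures can be reduced to $\exp\{-\Theta(n\log n)\}$, and no further, while retaining that ARE.

Section II fixes the notation, and Section III collects the auxiliary results. Section IV states the main theorems, and Section V applies them to estimation. Section VI evaluates the bias bounds, and Section VII concludes. The longer proofs are in the appendices.

## II. Basic Definitions and General Properties

### A. Definitions

Let $\{(X_i,Y_i)\}_{i=1}^n$, $n\ge2$, be i.i.d. with a distribution $F$ having continuous margins. A *rank statistic* $T$ is any real function of the ranks of the $X_i$ and the ranks of the $Y_i$. Write
$$s_{ij}=\operatorname{sgn}(X_i-X_j),\qquad t_{ij}=\operatorname{sgn}(Y_i-Y_j),\qquad \tau=\tau(F)=\mathbb E(s_{12}t_{12}).$$
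For $0\le k\le n/2$, let $U_k$ be the average of $\prod_{l=1}^k s_{i_lj_l}t_{i_lj_l}$ over all choices of $2k$ distinct indices. Then $U_1$ is the sample KT, denoted $r_K$, and $\mathbb E(U_k)=\tau^k$.

For $|\rho|<1$, let $\mathcal M_\rho$ be the class of *scale-contaminated normal* distributions
$$F=\sum_{k=1}^K\epsilon_k\,\mathcal N(0,0,\lambda_k^2,\lambda_k^2,\rho),\tag{1}$$
where the number $K$, the weights $\epsilon_k$ and the scales $\lambda_k>0$ are arbitrary. Up to location and scale, $K=2$ is the contaminated model of [2] with $\rho'=\rho$ and $\lambda_X=\lambda_Y$. Throughout $\mathcal M_\rho$ we have $\tau=\frac2\pi\sin^{-1}\rho$ [3].

We call $T$ *immune* if $\mathbb E_F(T)$ is constant on $\mathcal M_\rho$ for every $\rho$. We call $F$ *symmetric* if its margins are continuous and $(X,Y)$, $(Y,X)$ and $(-X,-Y)$ have the same law. Every distribution (1) is symmetric.

### B. General Properties

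A *monomial* is a product of signs $s_{ij}$ along the edges of a forest on $\{1,\dots,n\}$ and of signs $t_{ij}$ along the edges of another forest. Its degree is the number of factors.

The indicator of an ordering of the $X_i$ is a product of terms $(1+s_{ij})/2$ along a path. Hence every rank statistic is a combination $T=\sum_\mu c_\mu\mu$ of monomials. Let $\deg T$ be the least $d$ for which monomials of degree at most $d$ suffice.

Averaging over permutations of the indices makes $T$ *label invariant* and preserves its mean.

## III. Auxiliary Results in Normal Cases

### A. Orthant Probabilities as Iterated Integrals

**Lemma 1.** Let $(Z_1,\dots,Z_d)$ be a nondegenerate centered normal vector with correlations $\varrho_{ab}$. Then
$$\mathrm d\,\mathbb E\prod_c\operatorname{sgn}Z_c=\frac2\pi\sum_{a<b}\mathbb E\Big[\prod_{c\ne a,b}\operatorname{sgn}Z_c\,\Big|\,Z_a=Z_b=0\Big]\,\mathrm d\sin^{-1}\varrho_{ab}.\tag{2}$$

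*Proof.* This is the Schläfli–Plackett formula [9]. With unit variances, the density satisfies $\partial f/\partial\varrho_{ab}=\partial^2f/\partial z_a\partial z_b$. Integrate by parts twice. ∎

An *arcsine form* is a differential $\mathrm d\sin^{-1}r$, where $r$ is real analytic and algebraic and $|r|<1$. On an interval with base point $x_0$, define iterated integrals by $I()=1$ and
$$I(\omega_1,\dots,\omega_m)(x)=\int_{x_0}^xI(\omega_2,\dots,\omega_m)\,\omega_1 .$$

Suppose that the covariances in Lemma 1 are rational in $x$. The expectation vanishes for odd $d$. For $d=2m$, repeated integration of (2) gives Aomoto's representation [10]:
$$\mathbb E\prod_c\operatorname{sgn}Z_c=\Big(\frac2\pi\Big)^m\sum I(\omega_1,\dots,\omega_m)+\text{shorter terms}.\tag{3}$$
The sum runs over all divisions of the variables into an ordered list of $m$ couples. The form $\omega_k$ is $\mathrm d\sin^{-1}$ of the partial correlation of the $k$th couple given the earlier couples. The shorter terms are constant multiples of iterated integrals of fewer than $m$ arcsine forms.

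**Lemma 2.** Fix finitely many linearly independent arcsine forms on an interval. The iterated integrals of all words in these forms, including the empty word, are linearly independent over the field of algebraic functions.

*Proof.* By [11, Theorem 1], iterated integrals are independent over a differential field containing the integrands, provided no nontrivial constant combination of the forms is the differential of an element of the field.

Suppose that such a combination equals $\mathrm da$, with $a$ algebraic. Pass to a compact Riemann surface on which all the algebraic functions involved are meromorphic. Since $\mathrm d\sin^{-1}r=-i\,\mathrm d\log(\sqrt{1-r^2}+ir)$, the combination has at most simple poles. A pole of $a$ would give a multiple pole of $\mathrm da$. Thus $a$ is constant and the combination vanishes, a contradiction. ∎

### B. Normal Samples with Unequal Variances

Let the pairs $(X_i,Y_i)$ be independent centered normal, with both variances $1/u_i$ and correlation $\rho$. Denote the mean of $T$ by $\Phi_T(u,\rho)$, defined on $\mathcal D=(0,\infty)^n\times(-1,1)$.

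**Lemma 3.** If $T$ is label invariant and immune, then $\Phi_T$ does not depend on $u$.

*Proof.* In (1), take $K=n$ and $\lambda_k^2=1/u_k$. The mean of $T$ is a homogeneous polynomial of degree $n$ in the weights. By immunity it equals $g(\rho)(\sum_k\epsilon_k)^n$, where $g(\rho)$ is the normal mean. The coefficient of $\epsilon_1\cdots\epsilon_n$ gives $\Phi_T(u,\rho)=g(\rho)$. ∎

Applying (2) to a monomial leads to conditioning on ties, which we record as follows.

- A *state* $G$ consists of two partitions of $\{1,\dots,n\}$, one for the ties in $X$ and one for those in $Y$. Their blocks have *color* $X$ or $Y$. Blocks of different colors count as distinct, even if they are equal as sets.
- The blocks are the vertices of a bipartite multigraph, in which index $i$ is an edge joining the two blocks that contain it. We identify each connected *component* with its set of indices.
- The *height* of a union of components is twice its number of indices minus its number of blocks.
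- A *bond* is a component with just two blocks. A *pair* is a bond with two indices.

Given the ties in $G$, let $z_B$ be the common value on block $B$. The vector $z$ is centered normal with covariance $(1-\rho^2)Q_G^{-1}$, where
$$z^{\mathsf T}Q_Gz=\sum_iu_i\,(x_i^2-2\rho x_iy_i+y_i^2)\tag{4}$$
and $x_i,y_i$ are the values on the blocks containing $i$. Put $\Delta_G=\det Q_G$ and $u(B)=\sum_{i\in B}u_i$. Then
$$\Delta_G(u,0)=\prod_Bu(B),\tag{5}$$
where the product runs over the blocks of both colors.

## IV. Main Results in Normal and Contaminated Normal Models

### A. Nonexistence of Unbiased Rank Estimators

**Theorem 1.** In the normal model, the mean of a rank statistic cannot coincide with a nonconstant algebraic function of $\rho$ on any open interval. In particular, no rank statistic is unbiased for $\rho$ or for $\rho^2$.

*Proof.* By (3) and multilinearity, $\mathbb E(T)$ is a constant combination of iterated integrals of linearly independent arcsine forms. If it is algebraic, Lemma 2 makes the coefficient of every nonempty word vanish. ∎

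### B. Contamination with Two Components

**Theorem 2.** Let $F_\epsilon=(1-\epsilon)\mathcal N(0,0,1,1,\rho)+\epsilon\,\mathcal N(0,0,\lambda^2,\lambda^2,\rho)$. Suppose that a rank statistic $T$ satisfies
$$\frac{\partial}{\partial\epsilon}\mathbb E_{F_\epsilon}(T)\Big|_{\epsilon=0}=0\qquad\text{for all }\lambda>1,\ |\rho|<1 .$$
Then its mean in the normal model is a polynomial in $\tau$ of degree less than $n$.

*Proof.* This is proved in Appendix A. ∎

### C. Classification of Immune Statistics

**Theorem 3.** A rank statistic $T$ is immune if and only if there is a polynomial $p$ of degree at most $n/2$ such that
$$\mathbb E_F(T)=p(\tau(F))\qquad\text{for every symmetric }F.\tag{6}$$
Every polynomial of degree at most $n/2$ occurs.

*Proof.* Condition (6) implies immunity, and combinations of the $U_k$ realize every such polynomial. The converse is proved in Appendix B. ∎

**Corollary 1.** If a polynomial identity among the probabilities of finitely many rank patterns holds for all distributions (1), then it holds for all symmetric distributions.

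*Proof.* Using disjoint subsamples, write the polynomial as the mean of a rank statistic. This statistic is immune, with $p=0$. ∎

*Remark 1.* Scale mixtures are described by $\rho$ and a law on the line, whereas symmetric distributions are described by an essentially arbitrary law on a quarter of the plane. Nevertheless, no polynomial equation in pattern probabilities separates the two classes. In particular, no such equation separates elliptical copulas from all exchangeable, radially symmetric ones.

## V. Estimators of the Population Correlation

### A. A Lower Bound on the Variance

Put $\psi(x,y)=\mathbb E[\operatorname{sgn}(x-X)\operatorname{sgn}(y-Y)]-\tau$ and $\zeta=\mathbb V[\psi(X,Y)]$. Hoeffding's formula [12] reads
$$\mathbb V(r_K)=\frac{4\zeta}n+\frac{2(1-\tau^2-2\zeta)}{n(n-1)}.\tag{7}$$
In the normal model, $\zeta=\frac19-\frac4{\pi^2}(\sin^{-1}\frac\rho2)^2$. The ARE of $\hat\rho_K=\sin(\pi r_K/2)$ relative to the PPMCC is [2]
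$$\mathrm{ARE}_K=\frac{9(1-\rho^2)}{\pi^2-36(\sin^{-1}\frac\rho2)^2}.$$

**Theorem 4.** Let $T$ be an immune rank statistic with mean $p(\tau)$. For every symmetric $F$,
$$\mathbb V_F(T)\ge\frac{4\zeta}{n}\,p'(\tau)^2.\tag{8}$$
In particular, if $p(\tau)=\tau$, then $\mathbb V_F(T)\ge\mathbb V_F(r_K)-\frac2{n(n-1)}$. In the normal model, with $g(\rho)=\mathbb E(T)$,
$$\mathbb V(T)\ge\frac1{\mathrm{ARE}_K}\cdot\frac{g'(\rho)^2(1-\rho^2)^2}{n}.\tag{9}$$

*Proof.* The function $\psi$ is bounded by 2 and has the two symmetries of $F$. Hence $\mathrm dF_\delta=(1+\delta\psi)\,\mathrm dF$ defines a symmetric distribution for $|\delta|<1/2$. Theorem 3 gives $\mathbb E_{F_\delta}(T)=p(\tau(F_\delta))$. Differentiating at $\delta=0$,
$$\operatorname{Cov}\Big(T,\sum_i\psi(X_i,Y_i)\Big)=2\zeta\,p'(\tau).$$
The Cauchy–Schwarz inequality yields (8). The other statements follow from (7) and $g'(\rho)=2p'(\tau)/(\pi\sqrt{1-\rho^2})$. ∎

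*Remark 2.* The second factor in (9) is the Cramér–Rao bound, and $\mathrm{ARE}_K$ equals $0.912$ at $\rho=0$ and tends to $0.827$ as $|\rho|\to1$ [2]. Ranking alone causes no asymptotic loss [5], so this loss is the price of exact immunity. The distributions $F_\delta$ need not be scale mixtures, which is why the full strength of (6) is needed.

### B. The Smallest Attainable Bias

A standard way to reduce bias is to estimate an approximating polynomial without bias. This suggests
$$\hat\rho_U=\sum_{k\text{ odd},\ k\le n/2}(-1)^{(k-1)/2}\frac{(\pi/2)^k}{k!}\,U_k .$$
Write $\beta(T)=\sup_{|\rho|<1}\sup_{F\in\mathcal M_\rho}|\mathbb E_F(T)-\rho|$.

**Theorem 5.** Let $l$ and $L$ be the least odd integers exceeding $n/2$ and $n$, respectively. Then
$$\frac{(\pi/4)^L}{2\,L!}\le\inf_T\beta(T)\le\beta(\hat\rho_U)\le\frac{(\pi/2)^l}{l!},\tag{10}$$
where the infimum is over all rank statistics. Moreover, $n\mathbb V(\hat\rho_U)\to\pi^2(1-\rho^2)\zeta$ for each $F\in\mathcal M_\rho$. In the normal model, $\hat\rho_U$ therefore has efficiency $\mathrm{ARE}_K$.

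*Proof.* The upper bound is Taylor's theorem for $\rho=\sin(\pi\tau/2)$.

For the lower bound, take equal weights and $\lambda_k=\Lambda^k$ in (1). With probability $1-O(n^2/K)$, the observations come from distinct components. Given this, as $\Lambda\to\infty$, both the $|X_i|$ and the $|Y_i|$ are ordered like the scales with probability tending to one. The ranks are then determined by this uniformly random order and by the quadrants of the observations. The quadrants are independent, with probabilities $(1\pm\tau)/4$.

Letting $\Lambda\to\infty$ and then $K\to\infty$, we obtain a polynomial $q$ of degree at most $n$ with $|q(\tau)-\sin(\pi\tau/2)|\le\beta(T)$ on $[-1,1]$. Since $q(\cos\theta)$ is orthogonal to $\cos L\theta$,
$$\beta(T)\ge\frac1\pi\left|\int_0^\pi\sin\Big(\frac\pi2\cos\theta\Big)\cos L\theta\,\mathrm d\theta\right|=J_L(\pi/2).$$
The alternating series of the Bessel function $J_L$ gives the lower bound.

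Finally, by [12], $n\mathbb V(U_k)\le2k$, and for fixed $k$
$$\sqrt n\,(U_k-\tau^k)-2k\tau^{k-1}n^{-1/2}\sum_i\psi(X_i,Y_i)\to0$$
in mean square. Dominated convergence over $k$ gives the limiting variance $\pi^2\cos^2(\pi\tau/2)\,\zeta$. ∎

## VI. Numerical Results

Table I evaluates (10). For comparison, it includes the approximation $\pi^2\rho\,\mathbb V(r_K)/8$ from [2] to the absolute bias of $\hat\rho_K$ in normal samples with $\rho=0.5$.

**Table I. Bias of $\hat\rho_K$ and the bounds in Theorem 5**

| $n$ | $\hat\rho_K$ at $\rho=0.5$ | Upper bound on $\beta(\hat\rho_U)$ | Lower bound on every $\beta(T)$ |
|---|---|---|---|
| 10 | $3.1\times10^{-2}$ | $4.7\times10^{-3}$ | $8.7\times10^{-10}$ |
| 20 | $1.3\times10^{-2}$ | $3.6\times10^{-6}$ | $6.1\times10^{-23}$ |
| 30 | $8.0\times10^{-3}$ | $6.1\times10^{-12}$ | $3.4\times10^{-38}$ |

## VII. Concluding Remarks

The questions raised in Section I have the following answers.

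1. Exact unbiasedness for $\rho$ cannot be achieved with ranks, even in normal samples.
2. If the mean must be unaffected by every scale contamination, only polynomials in $\tau$ can be estimated. For $\tau$ itself, no such rank statistic improves the variance of $r_K$ by more than $2/(n(n-1))$.
3. If a very small bias for $\rho$ suffices, $\hat\rho_U$ provides it uniformly over (1), with the asymptotic variance of $\hat\rho_K$.

We have not determined the constant in the exponent of the optimal bias, which (10) places between $n^{-n+o(n)}$ and $n^{-n/2+o(n)}$. Nor have we shown that Theorems 3 and 4 hold when only two components are allowed.

## Appendix A: Proof of Theorem 2

Average the expression $T=\sum c_\mu\mu$ over permutations of the indices, and put $u=(v,1,\dots,1)$. With $v=\lambda^{-2}$, the derivative in the hypothesis is $n[\Phi_T(u,\rho)-\Phi_T(\mathbf 1,\rho)]$. Thus $H_0=\Phi_T$ does not depend on $v\in(0,1]$.

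Consider a state all of whose components are bonds. By (4), the bonds $A$ carry independent normal pairs with variances $1/u(A)$ and correlation $\rho$. The conditional correlation of two further differences depends on $\rho$ in only two cases, and in both their colors differ.

- They join the same two bonds. The correlation is $\pm\rho$, and conditioning on both *fuses* the two bonds into one.
- They join $A$ to $B$ and $A$ to $C$. The correlation is $\pm\kappa\rho$, where $0<\kappa<1$ and
$$\kappa^{-2}=\frac{(u(A)+u(B))(u(A)+u(C))}{u(B)\,u(C)}.\tag{11}$$

Define $H_k$ as a sum over monomials $\mu$ and over ordered lists of $k$ couples of their factors that perform successive fusions. Each term is $c_\mu$, times the signs of the $k$ correlations $\pm\rho$, times the conditional mean of the remaining factors. Then $H_n=0$, and Lemma 1 gives
$$\frac\pi2\,\partial_\rho H_k=H_{k+1}\,\partial_\rho\sin^{-1}\rho+\sum_{A,\{B,C\}}R^k_{A,B,C}\,\partial_\rho\sin^{-1}(\kappa\rho).\tag{12}$$
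The coefficients $H_{k+1}$ and $R^k_{A,B,C}$ are continuous in $v$. For fixed $v$, they are constant combinations of iterated integrals in $\rho$.

For distinct $\kappa\in(0,1]$, the algebraic functions $\partial_\rho\sin^{-1}(\kappa\rho)$ are linearly independent over $\mathbb R$, as their singularities differ. By Lemma 2 we may therefore compare their coefficients in (12) at $v$ and at $1$. Taking $\kappa=1$ shows by induction that no $H_k$ depends on $v$.

If $1\in A$, then (11) is a quadratic polynomial in $v$. Its leading coefficient and roots determine $|B||C|$, $\big||B|-|C|\big|$ and $2|A|+|B|+|C|$, and hence $|A|$. If $1\notin A$, then (11) is not a quadratic polynomial.

Fix $a\geq1$. For all but finitely many $v$, the values of $\kappa$ for triples with $1\in A$ and $|A|=a$ thus differ from those of all other triples, and from all values at $v=1$. By comparison of coefficients, these triples contribute zero to (12). By continuity they also contribute zero at $v=1$.

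At $v=1$, the index 1 can be replaced by any index $i$. Summing over $i$, dividing by $a$ and summing over $a$ shows that the last sum in (12) vanishes. Hence $\mathrm dH_k/\mathrm d\tau=H_{k+1}$ in the normal model. Since $H_n=0$, the theorem follows. ∎

## Appendix B: Proof of Theorem 3

We show that, after removing terms with mean zero by symmetry, the part of highest degree of an immune statistic is a multiple of some $U_m$. Subsection A gives coordinates for this part. Subsections B–D recover the coordinates from $\Phi_T$, and Subsection E completes an induction on the degree.

### A. Flags

The facts in this subsection are essentially those of Varchenko and Gelfand [13] and of the theory of free Lie algebras [14].

A *merge* $(A,B)$ replaces two blocks of the same color by their union. A *flag* $\varphi$ of length $d$ is a sequence of $d$ merges, starting from the state in which all blocks are singletons.

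For $e\in\{\pm1\}^d$, order the $X$'s and the $Y$'s as follows. At the $k$th merge $(A,B)$, place $A$ immediately above $B$ if $e_k=1$, and immediately below otherwise. Arrange the final blocks in a fixed order. Let $T(e)$ be the resulting value of $T$. For $\deg T\le d$, put
$$\langle\varphi,T\rangle=2^{-d}\sum_ee_1\cdots e_d\,T(e).\tag{13}$$

Each $s_{ij}$ or $t_{ij}$ is either constant or equal to $\pm e_k$, where the $k$th merge unites $i$ and $j$ in that color. So a monomial of degree at most $d$ has value $\pm1$ if each merge corresponds to exactly one of its factors, and value zero otherwise. In the first case its trees span the blocks of the final state $G$.

Let $\mathrm{Lie}(B)$ be the span of the iterated commutators that use each index of $B$ once. Recording merges as commutators assigns an element of $\mathrm{Lie}(B)$ to each block of $G$. Expanding $[a,b]=ab-ba$ produces the signed sum of orderings in (13). Thus $\langle\varphi,T\rangle$ is a value of a multilinear form $T_G$ on $\prod_B\mathrm{Lie}(B)$.

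A *comb* $[\cdots[[b_0,b_1],b_2],\dots,b_r]$ builds a block by absorbing one index at a time.

**Lemma 4.**

(a) For any $b\in B$, the combs starting with $b$ span $\mathrm{Lie}(B)$.

(b) If $B$ is divided into at least two classes, the combs whose first two indices lie in different classes span $\mathrm{Lie}(B)$.

(c) If $d\ge1$, $\deg T\le d$ and $T_G=0$ for all $G$ of height $d$, then $\deg T<d$.

*Proof.* An ideal of a free Lie algebra is spanned by its generators bracketed successively with letters. For (a), take the ideal generated by $b$. For (b), take the ideal generated by the brackets of letters from different classes. In the quotient, the subalgebras generated by different classes commute, so this ideal contains $\mathrm{Lie}(B)$.

For (c), root each tree of a monomial at its least index. If $i$ has two children $j$ and $k$, use
$$s_{ij}s_{ik}=1+s_{ij}s_{jk}+s_{ik}s_{kj},$$
or the same identity for $t$. Each resulting term has lower degree or a larger sum of depths. We may therefore assume that all trees in the monomials of degree $d$ are paths starting at their least indices. The flag whose combs follow the paths of one such monomial has value $\pm1$ on it and zero on the others. Hence all their coefficients vanish. ∎

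### B. Steps and Their Forms

A *step* from a state $G$ to a state $G'$ consists of two merges. In the following definitions, correlations are conditional on $G$ and differentials are taken on $\mathcal D$.

- *Type I.* The merges are $(A,B)$ and $(A\cup B,C)$. Put $\omega_A=\mathrm d\sin^{-1}\operatorname{corr}(z_A-z_B,z_A-z_C)$, and define $\omega_B,\omega_C$ likewise. The angles of a triangle sum to $\pi$, so $\omega_A+\omega_B+\omega_C=0$.
- *Type II.* The merges are $(A,B)$ and $(C,D)$, with four distinct blocks. Put $\omega=\mathrm d\sin^{-1}\operatorname{corr}(z_A-z_B,z_C-z_D)$.

Every step of type I is called *regular*. A step of type II is *regular* if, in $G$,

(i) one of $A,B$ lies in the same component as one of $C,D$, and

(ii) neither $A\cup B$ nor $C\cup D$ is contained in a single block of the opposite color.

**Lemma 5.** For a step of type I, $\omega_A$ and $\omega_B$ are linearly independent. For a regular step of type II, $\omega\neq0$.

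*Proof.* At $\rho=0$, the variables $z_A,z_B,z_C$ of a type I step are independent, with arbitrary variances. They form an arbitrary acute triangle in $L^2$, so two of its angles vary freely.

For type II the correlation vanishes at $\rho=0$, so it suffices to show that it is not identically zero. Take a shortest path between $\{A,B\}$ and $\{C,D\}$, say $A=V_0,\dots,V_r=C$.

If $V_1$ is the only neighbor of $B$, start the path at $B$ instead and interchange the names $A$ and $B$. By (ii), $B$ now has a neighbor $B'\ne V_1$. Do the same at the other end, so that $D$ has a neighbor $D'\ne V_{r-1}$. If $r=1$, this second change replaces $V_1$ by a block whose only neighbor is $A$, so $B'\ne V_1$ persists. Since the graph is bipartite and the path is shortest, none of $B,B',D,D'$ is on the path.

Keep one index for each edge of the path, one joining $B$ to $B'$, and one joining $D$ to $D'$. Multiply all other $u_i$ by $\delta\to0$. By the Schur complement formula, the precision matrix of the blocks touched by the kept indices tends to that of the kept subgraph. In that subgraph the path is a component. Therefore
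$$\operatorname{Cov}(z_A-z_B,z_C-z_D)\to\operatorname{Cov}(z_A,z_C)+\operatorname{Cov}(z_B,z_D),$$
with the right side computed in the subgraph. For $\rho>0$, the Neumann series for the inverse of (4) has nonnegative terms. Thus the first covariance is positive and the second is nonnegative. ∎

The *signature* $\operatorname{sig}G$ is the family of index sets that are blocks of $G$ in exactly one color. These are the blocks outside the bonds.

For a family $\mathcal C$ of nonempty index sets, let $\Omega_{\mathcal C}$ be spanned by the forms $\sqrt h\,\alpha$. Here $\alpha$ is a rational 1-form, and $h$ is a polynomial, positive on $\mathcal D$, such that $h(u,0)$ is a square times $\prod_{B\in\mathcal C}u(B)$. By unique factorization at $\rho=0$, polynomials belonging to different families lie in different square classes of $\mathbb R(u,\rho)$. Square roots from different square classes are linearly independent over that field. Hence the sum of the spaces $\Omega_{\mathcal C}$ is direct.

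The two differences defining a form of a step have covariance matrix $(1-\rho^2)\begin{pmatrix}a&c\\c&b\end{pmatrix}$, with rational entries. Jacobi's identity for complementary minors gives $ab-c^2=\Delta_{G'}/\Delta_G$. The form is $\mathrm d\tan^{-1}(c/\sqrt{ab-c^2})$, which is $\sqrt{\Delta_G\Delta_{G'}}$ times a rational form. By (5),
$$\text{the forms of a step from }G\text{ to }G'\text{ lie in }\Omega_{\operatorname{sig}G\,\triangle\,\operatorname{sig}G'},\tag{14}$$
where $\triangle$ denotes symmetric difference.

For an expression $T=\sum c_\mu\mu$ of degree at most $2m$, define the *symbol*
$$\sigma(T)=\sum_{\deg\mu=2m}c_\mu\sum\omega_1\otimes\cdots\otimes\omega_m,$$
with the inner sum as in (3). This is a standard device for volumes of simplices [15].

**Lemma 6.** If $\Phi_T$ does not depend on $u$, then $\sigma(T)\in\Omega_\emptyset^{\otimes m}$.

*Proof.* Let $\sigma'$ be obtained by setting $u=\mathbf 1$ in every form of $\sigma(T)$. Then $\sigma'\in\Omega_\emptyset^{\otimes m}$.

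Choose a basis among the forms occurring in the two tensors. Its independence is witnessed by finitely many tangent vectors at distinct points. Take a smooth curve with these tangents and approximate it in $C^1$ by a polynomial curve in $\mathcal D$. The basis remains independent along this curve.

On the curve, (3) expresses the zero function $\Phi_T(u,\rho)-\Phi_T(\mathbf 1,\rho)$ as $(2/\pi)^m$ times the iterated integral of $\sigma(T)-\sigma'$, plus shorter terms. Lemma 2 gives $\sigma(T)=\sigma'$. ∎

### C. A Flag with Regular Steps

**Lemma 7.** Let $G$ have height $2m$, with every component of even height and exactly $j$ pairs. If $T_G\ne0$, there is a flag $\varphi$ with $\langle\varphi,T\rangle\ne0$, divided into steps through states $G_0,\dots,G_m=G$, such that

(a) every step is regular;

(b) every bond with at least two indices in any $G_k$ is a component of $G$;

(c) the pairs are formed in the last $j$ steps.

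*Proof.* Consider the blocks of $G$ with at least two indices. In a bond, call the $X$-block a *host* and the $Y$-block *pendant*. Outside the bonds, call a block pendant if it is contained in a block of the opposite color, and a host otherwise. Every pendant block lies in a host.

By Lemma 4 and multilinearity, we can choose combs on which $T_G$ is nonzero, in the following order. First choose the combs of the hosts. Outside the bonds, require their first two indices to lie in different blocks of $G$ of the opposite color. Then, for each pendant block $B$, choose a comb starting with the index $b(B)$ of $B$ that comes last in the comb of its host.

For each host, list its merges in order. Insert all the merges of each of its pendant blocks $B$ immediately before the merge that absorbs $b(B)$. Cut the list into steps from the left. If its length is odd, postpone its last merge, which belongs to the host. The list of a bond has even length.

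A step in a list either has type I or consists of a host merge and a pendant merge. In the latter case the two merged sets share an index, so (i) holds. Condition (ii) holds for the following reasons.

- A pendant merge involves $b(B)$, which is still a singleton in the color of the host.
- A host merge outside the bonds involves the first two indices of its comb, which are never united in the opposite color.
- In a bond, the host merges other than the last occur while its $Y$-blocks are singletons. The last one shares its step with the merge that completes the $Y$-block.

Execute all the lists except those of the pairs. Each component of $G$ then has an even number of postponed merges. These are the edges of a connected multigraph, possibly with loops, on the current components inside it. If any remain, two of them touch a common current component. They belong to different hosts outside the bonds, so they form a regular step of type II. Execute it and repeat. Finally, form the pairs. This gives (a) and (c).

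A bond with at least two indices in $G_k$ consists of two initial segments of combs that are equal as sets. Neither segment can belong to a host outside the bonds, because of its first two indices. A pendant block meets only its host, so the segments belong to a bond of $G$. The $Y$-segment contains the last index of the $X$-comb, so both segments are complete. This gives (b). ∎

The two merges of a regular step end in a single component. Hence every component of every $G_k$ has even height, and so an even number of blocks.

### D. Chains with the Same Signatures

**Lemma 8.** Let $G_0,\dots,G_m$ be as in Lemma 7. Let $\tilde G_0=G_0,\tilde G_1,\dots,\tilde G_m$ be any chain of steps with $\operatorname{sig}\tilde G_k=\operatorname{sig}G_k$ for all $k$. Then its first $m-j$ steps pass through the states $G_k$, with the colors exchanged on some fixed components of $G_{m-j}$. Each of its last $j$ steps fuses two bonds.

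*Proof.* Let $W_k$ be the union of the sets in $\operatorname{sig}G_k$. The states $G_k$ and $\tilde G_k$ have the same uncolored blocks on $W_k$, and both consist of bonds outside it.

Let $k\le m-j$. Suppose that the chains agree up to stage $k-1$, after exchanging colors on some components of $G_{k-1}$. Let $S$ be the component of $G_k$ in which step $k$ takes place.

*Case 1: $S$ is a bond.* It has at least three indices, and it had four blocks in $G_{k-1}$. It was already connected, since otherwise it consisted of two bonds, contrary to Lemma 7(b). In $\tilde G_k$ it must lie inside a bond, and this uses both merges. So the agreement extends to stage $k$.

*Case 2: $S\subset W_k$.* The height of $W_k$ increases by two in both chains, so neither changes outside $W_k$. Thus $G_k$ and $\tilde G_k$ have the same uncolored blocks, and both steps take place in $S$. A connected bipartite graph has two colorings, so the two states agree on $S$ up to an exchange of colors.

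We must check that this choice of colors matches the earlier choice on each component $S'\subset S$ of $G_{k-1}$. If $S'$ is a bond, it has one index by Lemma 7(b), and there is nothing to check. Otherwise $S'$ has at least four blocks. A mismatch would place each of them inside both an $X$-block and a $Y$-block of $G_k$. By connectedness, $S'$ would lie in one block of each color. This uses both merges and makes $S=S'$ a bond, a contradiction.

For $k>m-j$ the signature does not change, so no merge occurs in $W_k$. Outside $W_k$, both $\tilde G_{k-1}$ and $\tilde G_k$ consist of bonds, and their number drops by one. ∎

### E. Completion of the Proof

By Lemma 3, it suffices to prove (6) whenever $\Phi_T$ does not depend on $u$. We use induction on $d=\deg T$. The case $d=0$ is trivial.

The trees of a monomial define a state, and the monomial factors over the components of that state. These factors involve disjoint sets of observations. For independent observations with symmetric laws, a factor of odd degree has mean zero, and exchanging the colors in a factor preserves its mean.

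We may therefore delete every monomial with a component of odd degree. We may also average the others over color exchanges on their components and over permutations of the indices. This changes neither $\Phi_T$ nor $\mathbb E_F(T)$ for symmetric $F$.

If $d$ is odd, the degree has now dropped. So let $d=2m$. Then $T_G=0$ unless all components of $G$ have even height. Also, $\langle\varphi,T\rangle$ is unchanged by relabeling the indices, and by exchanging colors on components of the final state.

**Claim.** $T_G=0$ for every state $G$ of height $2m$ having a component with at least three indices.

Suppose otherwise, and take a counterexample with the least number $j$ of pairs. Let $\varphi$ be given by Lemma 7. Reversing a merge only changes the sign of (13), so we may orient the two merges of each pair alike.

By Lemma 5 and (14), there are linear functionals $\ell_k$ on $\bigoplus_{\mathcal C}\Omega_{\mathcal C}$ with the following properties.

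- $\ell_k$ vanishes on $\Omega_{\mathcal C}$ unless $\mathcal C=\operatorname{sig}G_{k-1}\,\triangle\,\operatorname{sig}G_k$.
- If step $k$ has type II, then $\ell_k(\omega)=1$.
- If step $k$ has type I, then $\ell_k$ takes the values $1,-1,0$ on $\omega_A,\omega_B,\omega_C$.

The first step does not form a pair, so $\operatorname{sig}G_1\ne\emptyset$. Lemma 6 therefore gives
$$(\ell_1\otimes\cdots\otimes\ell_m)\,\sigma(T)=0.\tag{15}$$

Each term of $\sigma(T)$ determines a chain of states, obtained by imposing its couples of ties in turn. By (14), only the chains in Lemma 8 contribute to (15).

Trace such a chain by a flag $\tilde\varphi$. Its first $m-j$ steps are those of $\varphi$ with some colors exchanged. Each remaining step fuses two bonds, with both merges oriented alike. The forms of these steps are exactly those of $\varphi$, because exchanging colors on components preserves (4) and every fusion has the form $\mathrm d\sin^{-1}\rho$.

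The contribution of this chain to (15) is $\langle\tilde\varphi,T\rangle$. To see this, note that a monomial yields the chain through at most one ordered list of couples, and that it has value zero in (13) if it yields none. Let $e,e'$ be the signs attached in (13) to the merges of step $k$. For type II, a couple with form $\pm\omega$ has product $\pm ee'$. For type I, couples with forms $\pm\omega_A$, $\pm\omega_B$, $\pm\omega_C$ have products $\pm ee'$, $\mp ee'$, $\pm1$, respectively. In every case $\ell_k$ returns the coefficient of $ee'$, as (13) does.

The final state of $\tilde\varphi$ has a component with at least three indices. It has fewer than $j$ pairs unless the last $j$ steps form $j$ disjoint pairs from isolated indices. If it has fewer, then $\langle\tilde\varphi,T\rangle=0$ by the choice of $j$. Otherwise $\langle\tilde\varphi,T\rangle=\langle\varphi,T\rangle$, by relabeling and color exchange.

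Hence the left side of (15) is a positive integer multiple of $\langle\varphi,T\rangle\ne0$. This contradiction proves the claim.

It follows that $T_G$ can be nonzero only when $G$ consists of $m$ pairs and isolated indices. If $2m>n$, there is no such state, and Lemma 4(c) lowers the degree. If $2m\le n$, all such states are relabelings of one another, and their Lie spaces have dimension one. So the forms $T_G$ are determined by a single number. The same is true of $U_m$, for which this number is nonzero.

By Lemma 4(c), $T-cU_m$ has degree less than $d$ for some constant $c$. Since $\Phi_{U_m}=(\frac2\pi\sin^{-1}\rho)^m$ does not depend on $u$, the induction hypothesis applies to $T-cU_m$. Adding $c\,\tau^m$, with $m\le n/2$, gives (6). ∎
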